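# Fundamental Limits of Cooperative Edge Caching in User-Centric Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-centric cooperative caching, every small base station (SBS) is commonly given the same amount of fountain-coded data of each file, and only these amounts are optimized. This paper compares that *identical placement* with all storage codes, including nonlinear codes that mix files. We assume long independent files, equal caches, unicast delivery and spatially uniform demand.

First, let the SBSs form a Poisson process, and let each cache depend on its own location and on shared randomness, but not on the other locations. We determine the exact tradeoff between caching diversity and spectrum efficiency for every cluster size $K$, with or without independent shadowing. Identical placements attain all of it. They remain exactly optimal when links are charged a power of their length, or their Shannon transmission time under constant interference and a path loss exponent of at most 6.

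Second, let the code know the whole Poisson topology, and let clusters be formed by distance. This knowledge is worth at most a factor $\sum_{k\le K}k^{-2}<\pi^2/6$ in cache size. Alternatively, it is worth at most $\lceil\sqrt{K/2}\,\rceil$ additional SBSs per cluster, and the order $\sqrt K$ is sharp.

Finally, we bound the delivery cost over all stationary deployments and all codes. For power-law costs, an identical placement on a Poisson network attains this bound asymptotically when every file is spread over many SBSs.

## 1 Introduction

A user in a dense mobile network is within reach of several SBSs. If these SBSs store different data, more requests can be served without the backhaul. Part of each file must then travel over a longer link. Zhang, He, Suto, Yang, Zhao and Shen [1] studied this tradeoff between caching diversity and spectrum efficiency for Poisson networks in which each user is served by its $K$ nearest SBSs. They let every SBS store $c_f$ fountain-coded segments of file $f$, and optimized the numbers $c_f$ and the cluster size.

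That analysis describes one family of schemes, and two resources lie outside the family. The first is coding across files: one stored symbol can help a nearby user recover one file and help a distant user recover another. The second is geography: the content of a cache can depend on where it is and on where its neighbors are. Homogeneity of the SBSs does not make these resources useless. Section 5.1 gives a homogeneous, non-geometric network in which mixing two files almost halves the required cache size.

We ask what the tradeoff is when both resources are allowed. The answer rests on a geometric fact. When a user moves straight away from an SBS, the set of SBSs nearer than that one can only grow, so the new information which that SBS offers can only shrink. Averaging this fact over the plane gives converse bounds that apply to every code.

Under the model of Section 3, the contributions are the following.

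1. **Exact tradeoff.** Consider Poisson networks and placements that do not see the locations of other SBSs. Let $t_{k,f}$ bound the mean download from beyond the $k$ strongest SBSs, relative to the size $s_f$ of file $f$. Such bounds are achievable with cache size $C$ if and only if
$$\sum_f s_f\max_{1\le k\le K}\frac{1-t_{k,f}}{k}\le C$$
(Theorem 1). This gives the minimum of the delay objective of [1] over all such codes, and the optimal cluster size (Proposition 1).

2. **Actual link costs.** In the same class, identical placements stay exactly optimal when each link is charged according to its own quality, provided the cost satisfies a log-concavity condition (Theorem 2). Power laws satisfy it, as does the Shannon transmission time for path loss exponents up to 6.

3. **Value of the topology.** For distance-based clusters in a Poisson network, complete knowledge of the topology together with arbitrary coding saves at most a factor $\pi^2/6$ in cache size. It is also worth at most $\lceil\sqrt{K/2}\,\rceil$ extra SBSs (Theorem 3), and the order $\sqrt K$ cannot be improved (Proposition 3).

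4. **Arbitrary deployments.** One lower bound holds for every stationary deployment and every code. For power-law costs it has a closed form, which is asymptotically exact when files are widely spread (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the entropy inequalities. Sections 5 and 6 treat placements with stochastic and complete information, and Section 7 lists what remains open.

## 2 Literature Review

As in [1], placement schemes can be divided according to what they know about the network.

With complete information, Shanmugam *et al.* [2] reduced the placement of separately coded files to a linear program. Gitzenis *et al.* [3] found the scaling laws of replication on a grid. Coding across files is known to reduce latency in some geo-distributed storage networks [4], where the latency is that of the farthest node contacted. The lower bound used for that problem in [5], [6] counts the symbols near one user at a time. A bound of this kind allows all the caches near each user to hold the most popular files, so it misses the conflict between different users.

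With stochastic information, Błaszczyszyn and Giovanidis [7] optimized independent uncoded placement. Separately coded files were optimized in [1], [8], [9]. Altman, Avrachenkov and Goseling [10] showed that random linear coding is nearly optimal for a single file stored in the plane. They asked for cost-minimizing coded strategies when there are many files of different popularity. For long files, Theorem 2 answers this for their capped power-law cost on a Poisson network, among all codes with stochastic information.

The closest converse results come from priority encoding transmission [11] and symmetric multilevel diversity coding [12]. There, file $f$ must be recoverable from *every* set of $k_f$ nodes, and Han's inequality [13] gives $\sum_f s_f/k_f\le C$. Jiang, Marukala and Liu [14] proved a version for windows on a cycle. Our Lemma 2 is the telescoping argument of these works. If encoders are drawn independently of location, that argument already gives Theorem 1. Once they depend on location, the caches in a cluster are not exchangeable across ranks, and a geometric inequality is needed.

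Such inequalities have been studied in mathematical physics. Kay and Kay [15] proved that entropy per unit volume decreases along nested boxes, and asked about discs. Casini and Huerta [16] obtained a concavity property for discs in Lorentz-invariant field theory. Our ordering of SBSs by depth adapts the star-shaped cell argument associated with Kneser's inequality for parallel sets [17].

To our knowledge, three things are new here: the entropy inequalities for ranked and shadowed clusters, the exact optimum under link-dependent costs, and the bounds on all topology-aware codes.

## 3 System Model and Formulation

### 3.1 User-Centric Clusters

The SBSs form a stationary simple point process $\Phi$ in $\mathbb R^2$ with intensity $\rho\in(0,\infty)$. It is Poisson everywhere except in Section 6.2. Demand is spatially uniform, so the typical user is at the origin.

The power received from the SBS at $x$ is proportional to $(r_x/|x|)^\alpha$. The shadowing variables $r_x>0$ are i.i.d. with law $\mathsf P$ and finite second moment. They are independent of the deployment and the placement. Constant $r_x$ gives the distance-based clusters of [1].

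Choose units so that $\pi\rho\,\mathbb E r^2=1$, and call $|x|^2/r_x^2$ the *level* of the SBS. Let $S(a)$ be the set of SBSs of level at most $a$, and let $N(a)=|S(a)|$. Then $\mathbb E N(a)=a$. List the SBSs as $B_1,B_2,\dots$ with increasing levels $\Gamma_1<\Gamma_2<\cdots$, and put $S_k=\{B_1,\dots,B_k\}$. The user's cluster is $S_K$.

Let $(Y,R)$ have the probability law
$$\nu(dy,dr)=\rho\,\mathbf 1\{|y|<r\}\,dy\,\mathsf P(dr),\qquad\text{and put}\quad V=RY/|Y|. \tag{1}$$
The map $(x,r)\mapsto(|x|^2/r^2,\;rx/|x|)$ carries $\rho\,dx\,\mathsf P(dr)$ to the product of Lebesgue measure and the law of $V$. For Poisson $\Phi$, the levels therefore form a unit-rate Poisson process, and the following two facts hold.

- Given $N(a)=k$, the points of $S(a)$ are $k$ independent copies of $\sqrt a\,Y$.
- Given $\Gamma_k=a$, the points of $S_{k-1}$ are $k-1$ independent copies of $\sqrt a\,Y$, and $B_k$ is an independent copy of $\sqrt a\,V$.

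### 3.2 Cooperative Content Caching

The files $W_1,\dots,W_F$ are independent. File $f$ consists of $s_fL$ uniform bits and is requested with probability $q_f>0$. Each cache holds $\lfloor CL\rfloor$ bits. Data and entropy are measured in units of $L$ bits, and $L$ may be arbitrarily large.

An *encoder* is any function from the whole library to the contents of one cache. For each $L$ there are finitely many encoders. A *placement* assigns an encoder to each SBS, independently of the files. We write $X_S$ for the contents of a set $S$ of SBSs. There are two classes of placements.

- **Complete information.** The only requirement is that the SBSs, marked by their encoders, form a stationary marked point process.
- **Stochastic information.** There is a measurable stationary random field $(\mu_x)_{x\in\mathbb R^2}$ of distributions on encoders, independent of $\Phi$. Given the field and $\Phi$, the SBSs choose their encoders independently, the one at $x$ according to $\mu_x$.

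The second class contains, for example, every periodic map from locations to encoders, after a uniform random shift. Both classes allow nonlinear coding across files.

Let $\mathcal C=\{c\in[0,\infty)^F:\sum_fc_f\le C\}$. For $c\in\mathcal C$, the *identical placement* stores $\lfloor c_fL\rfloor$ independent random parities of each file $f$ at each SBS. This is the placement of [1], with divisible segments.

### 3.3 Content Delivery

During delivery, everyone knows the request, the deployment, the encoders and the shadowing. In each round the user selects a source, which is an SBS of its cluster or the remote server. The source returns one bit, computed from its contents and from all earlier bits. The user must eventually stop and output the requested file without error. Thus delivery may be interactive, and SBSs may compute on what they store.

Let $s_fP_{k,f}$ be the expected amount downloaded from $B_k$ when file $f$ is requested. The index $K+1$ denotes the server. Define the *residual loads* and the *group loads* by
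$$T_{k,f}=\sum_{j=k+1}^{K+1}P_{j,f}\quad(0\le k\le K),\qquad \Omega_k=\sum_fq_fP_{k,f}.$$
Small values of $T_{K,f}$ mean high caching diversity. Small values of $T_{k,f}$ at small $k$ mean high spectrum efficiency.

After optimal bandwidth allocation, the delay model of [1] is
$$\bar D=\bar D_{\rm W}\Big(\sum_{k=1}^{K+1}\frac{\Omega_k}{\sqrt{\tau_k}}\Big)^2+\bar D_{\rm BH}\,\Omega_{K+1}. \tag{2}$$
Here $\tau_1>\dots>\tau_K>0$ are the mean spectrum efficiencies of the ranks, and $\tau_{K+1}=\tau_1$. The constant $\bar D_{\rm W}>0$ is the mean file length divided by the bandwidth, and $\bar D_{\rm BH}>0$ is the backhaul delay. We take (2) as a given objective, with its constants fixed as $L$ grows.

We also use a second objective, which does not average the links of a given rank. All SBSs may be used, and one unit of data from level $a$ costs $w(a)$. The function $w\ge0$ is continuous, nondecreasing and of at most polynomial growth. One unit from the server costs $w(\infty)$, where $w(\infty)=\infty$ means that there is no server. Put
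$$\bar D[w]=\sum_f\frac{q_f}{s_f}\,\mathbb E[\text{cost of retrieving }W_f]. \tag{3}$$

### 3.4 Problem Formulation

Call $t\in[0,1]^{K\times F}$ *achievable* if, for every $\varepsilon>0$, some scheme has $T_{k,f}\le t_{k,f}+\varepsilon$ for all $f$ and $1\le k\le K$. Let $\mathcal R_{\rm sto}(C)$ and $\mathcal R_{\rm com}(C)$ be the achievable regions under stochastic and complete information. The problem is to find these regions and the infima of (2) and (3).

## 4 Cached Information Analysis

All entropies below are taken over the files only, with the deployment, encoders and shadowing fixed. The symbol $\mathbb E$ averages over the latter. For a set $U$ of files, put
$$g_U(S)=H(X_S\mid W_U),\qquad g_U(x\mid S)=g_U(S\cup\{x\})-g_U(S).$$
The increment $g_U(x\mid S)$ lies in $[0,C]$, and it does not increase when $S$ or $U$ grows. Also put
$$I_f(k)=\mathbb E\,I(W_f;X_{S_k}),\qquad J_f(a)=\mathbb E\,I(W_f;X_{S(a)}).$$

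### 4.1 From Traffic to Entropy

**Lemma 1.** Every scheme satisfies
$$T_{k,f}\ge1-\frac{I_f(k)}{s_f},\qquad \bar D[w]\ge w(0)+\sum_fq_f\int_0^\infty\Big(1-\frac{J_f(a)}{s_f}\Big)dw(a). \tag{4}$$
On a Poisson network, the identical placement $c$ achieves, as $L\to\infty$,
$$T_{k,f}=\Big(1-\frac{kc_f}{s_f}\Big)^+,\qquad \bar D[w]=w(0)+\sum_fq_f\sum_{k\ge0}\omega_k\Big(1-\frac{kc_f}{s_f}\Big)^+, \tag{5}$$
where $\omega_k=\int_0^\infty e^{-a}\frac{a^k}{k!}\,dw(a)$.

*Proof.* Fix all randomness other than the files, and fix a set $S$ of SBSs. Let $Z$ be the string of bits received from sources outside $S$. Given $X_S$, this string determines the whole exchange, and its possible values form a prefix-free set. Its expected length is therefore at least
$$H(Z\mid X_S)\ge H(W_f\mid X_S)=s_f-I(W_f;X_S).$$
Taking $S=S_k$ gives the first bound. The cost of a retrieval equals $w(0)$ times the total download, plus the integral against $dw(a)$ of the download from outside $S(a)$. This gives the second bound.

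For achievability, the user visits the SBSs in order and takes only parities that are linearly independent of those it already has. The server supplies the rest. The kernel of a random binary $n\times s$ matrix has expected size at most $1+2^{s-n}$. By Jensen's inequality,
$$(s-n)^+\le \mathbb E[s-\operatorname{rank}]\le\log_2(1+2^{s-n})\le(s-n)^++1. \tag{6}$$
Apply this with $s=s_fL$ and $n=k\lfloor c_fL\rfloor$ to get each term of (5). If $c_f>0$, then for large $L$ the $k$th term of the series is bounded by a constant times $\omega_k2^{-k}$. This bound is summable, since $\sum_k\omega_k2^{-k}=\int e^{-a/2}dw(a)<\infty$, so dominated convergence applies. If $c_f=0$, the file comes from the server. ∎

The next lemma is the argument of [11], [12], in the form that we need.

**Lemma 2.** Let $t$ range over a totally ordered set. For each $t$, let $n_t>0$, and let $S^t$ be a random finite set of SBSs with encoders, independent of the files. Suppose that for every $U$ the ratio $\mathbb E\,g_U(S^t)/n_t$ is at most $C$ and nonincreasing in $t$. Then there is $c\in\mathcal C$ with $\mathbb E\,I(W_f;X_{S^t})\le n_tc_f$ for all $f$ and $t$.

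*Proof.* Choose any $t_1,\dots,t_F$, and relabel the files so that $t_1\le\dots\le t_F$. Write $[f]=\{1,\dots,f\}$. Since the files are independent,
$$I(W_f;X_S)\le I(W_f;X_S\mid W_{[f-1]})=g_{[f-1]}(S)-g_{[f]}(S). \tag{7}$$
Any nonincreasing functions $\eta_0,\dots,\eta_F$ with values in $[0,C]$ satisfy
$$\sum_{f=1}^F\big[\eta_{f-1}(t_f)-\eta_f(t_f)\big]=\eta_0(t_1)-\eta_F(t_F)+\sum_{f=1}^{F-1}\big[\eta_f(t_{f+1})-\eta_f(t_f)\big]\le C. \tag{8}$$
With $\eta_f(t)=\mathbb E\,g_{[f]}(S^t)/n_t$, these give $\sum_f\mathbb E\,I(W_f;X_{S^{t_f}})/n_{t_f}\le C$. The $t_f$ were arbitrary, so we may take $c_f=\sup_t\mathbb E\,I(W_f;X_{S^t})/n_t$. ∎

### 4.2 Entropy at the Cluster Edge

Fix a placement with stochastic information and a set $U$. Let $\mathcal H(x_1,\dots,x_k)$ be the mean of $g_U$ for SBSs placed at $x_1,\dots,x_k$, averaged over the field and the choices of encoders. This function is symmetric and translation invariant. Its increments $\mathcal H(x\mid S)$ lie in $[0,C]$ and do not increase when $S$ grows.

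Let $Y_1,Y_2,\dots$ and $V$ be independent, with the laws in (1). Define $h_0=0$ and
$$h_k(a)=\mathbb E\,\mathcal H(\sqrt aY_1,\dots,\sqrt aY_k),\qquad u_k(a)=h_k(a)/k,$$
$$b_k(a)=\mathbb E\,\mathcal H(\sqrt aY_1,\dots,\sqrt aY_{k-1},\sqrt aV).$$
By exchangeability, $h_k(a)-h_{k-1}(a)$ is nonincreasing in $k$. This gives Han's inequality,
$$u_k(a)\le u_{k-1}(a)\le C\qquad(k\ge2). \tag{9}$$
Inequality (9) compares samples from one fixed region. A larger cluster occupies a larger region, and its last member lies on the edge. One might expect that member to be unusually informative, because it is far from the others. The following lemma limits this effect.

**Lemma 3.** For all $k\ge1$ and $a>0$,
$$b_k(a)-h_{k-1}(a)\le u_k(a). \tag{10}$$

*Proof.* Rescaling the arguments of $\mathcal H$ preserves its properties, so take $a=1$. Let $(Y_j,R_j)$, $1\le j\le k$, be independent with law $\nu$. Define the *depths* $\delta_j=R_j-|Y_j|$, which are almost surely distinct. Expand $\mathcal H$ by the chain rule in order of decreasing depth. Exchangeability gives
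$$u_k(1)=\mathbb E\,\mathcal H\big(Y_1\mid\{Y_j:\delta_j>\delta_1\}\big).$$
Condition on $(Y_1,R_1)$. Put $V_1=R_1Y_1/|Y_1|$ and $z=V_1-Y_1$, so that $|z|=\delta_1$. For $j\ge2$, the law of $(Y_j+z,R_j)$ restricted to the event $\{\delta_j>\delta_1\}$ is the sub-probability measure
$$\rho\,\mathbf 1\{|y-z|<r-\delta_1\}\,dy\,\mathsf P(dr).$$
By the triangle inequality, this measure is at most $\nu$.

Define $(Y_j',R_j')=(Y_j+z,R_j)$ on that event. Off the event, draw $(Y_j',R_j')$ independently from the normalized remainder of $\nu$. These pairs are i.i.d. with law $\nu$, whatever the value of $(Y_1,R_1)$. Translating by $z$ and then enlarging the conditioning set gives
$$\mathcal H\big(Y_1\mid\{Y_j:\delta_j>\delta_1\}\big)=\mathcal H\big(V_1\mid\{Y'_j:\delta_j>\delta_1\}\big)\ge\mathcal H(V_1\mid Y'_2,\dots,Y'_k).$$
The last expression has mean $b_k(1)-h_{k-1}(1)$. ∎

Thus an SBS on the edge contributes no more than the average share of an interior SBS.

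## 5 Content Placement with Stochastic Information

### 5.1 Tradeoff between Caching Diversity and Spectrum Efficiency

**Theorem 1.** For a Poisson network with independent shadowing and any $K$,
$$\mathcal R_{\rm sto}(C)=\Big\{t\in[0,1]^{K\times F}:\ \sum_{f=1}^Fs_f\max_{1\le k\le K}\frac{1-t_{k,f}}{k}\le C\Big\}. \tag{11}$$
More precisely, for every scheme with stochastic information there is one $c\in\mathcal C$ such that
$$T_{k,f}\ge(1-kc_f/s_f)^+\qquad\text{for all }f\text{ and }0\le k\le K. \tag{12}$$

*Proof.* Fix $U$ and $k\ge2$, and condition on $\Gamma_k$. By Section 3.1,
$$\mathbb E\,g_U(S_k)=\mathbb E\,b_k(\Gamma_k),\qquad \mathbb E\,g_U(S_{k-1})=\mathbb E\,h_{k-1}(\Gamma_k).$$
Inequalities (10) and (9) give $b_k\le h_{k-1}+u_{k-1}=\frac k{k-1}h_{k-1}$. Hence $\mathbb E\,g_U(S_k)/k$ is nonincreasing in $k$, and it is at most $C$.

Lemma 2 now gives $c\in\mathcal C$ with $I_f(k)\le kc_f$. Then (4) gives (12), and hence the inclusion $\subseteq$ in (11). Conversely, given $t$ in the right side, take $c_f=s_f\max_k(1-t_{k,f})/k$ and apply (5). ∎

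A single identical placement therefore matches any competing code for every file and every rank at once.

*Remark.* The theorem depends on the geometry. Arrange SBSs in $n^2$ rows and $n$ columns. Let the user rank a uniformly random SBS first, then the rest of its row in random order, then the rest of its column in random order. Here $K=n^2+n-1$, and all SBSs are equally likely to hold any given rank.

Take $W_1=(y_2,\dots,y_n)$ and $W_2=(z_2,\dots,z_{n^2})$, with $y_1=z_1=0$. Store $y_j+z_i$ in row $i$, column $j$, so that $C=1$. Every row determines $W_1$, and every column determines $W_2$. The sum in (11) is then at least $(n-1)/n+(n^2-1)/K$, which tends to $2$.

### 5.2 Minimal Delay and Optimal Cluster Size

Let $\mathcal P$ be the set of pairs $(c,P)$ with
$$c\in\mathcal C,\qquad P\ge0,\qquad \sum_{k=1}^{K+1}P_{k,f}=1,\qquad P_{k,f}\le c_f/s_f\quad(k\le K).$$
Define prices $v_k(\theta)=\theta/\sqrt{\tau_k}$ for $k\le K$, and $v_{K+1}(\theta)=\theta/\sqrt{\tau_1}+\bar D_{\rm BH}$.

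**Proposition 1.** The infimum $\bar D^*(C)$ of (2) over all schemes with stochastic information equals its minimum over $\mathcal P$. Moreover,
$$\bar D^*(C)=\max_{\theta,\xi\ge0}\Big\{-\frac{\theta^2}{4\bar D_{\rm W}}-\xi C+\sum_f\min\Big[q_fv_{K+1}(\theta),\ \min_{1\le k\le K}\frac{\xi s_f+q_f\sum_{j\le k}v_j(\theta)}{k}\Big]\Big\}. \tag{13}$$
At a minimizer in $\mathcal P$, put $\theta^*=2\bar D_{\rm W}\sum_{k\le K+1}\Omega_k/\sqrt{\tau_k}$. Let $K^*$ be the largest $k\le K$ with
$$\theta^*\big(\tau_k^{-1/2}-\tau_1^{-1/2}\big)\le\bar D_{\rm BH}. \tag{14}$$
The minimizer downloads from $B_1,\dots,B_{K^*}$ in order, and then from the server. If (14) is an equality at $K^*$, it may mix the cluster sizes $K^*-1$ and $K^*$.

*Proof.* By (6), every point of $\mathcal P$ is achievable in the limit $L\to\infty$. Conversely, take any scheme, with $c$ as in (12). Put $y_f=(1-P_{K+1,f})^+$, so that $y_f\le Kc_f/s_f$. Define $P'$ by fetching the fraction $y_f$ from the SBSs in order, at most $c_f/s_f$ from each, and the rest from the server. Then $(c,P')\in\mathcal P$ and $P'_{K+1,f}\le P_{K+1,f}$. Also, by (12),
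$$\sum_{k<j\le K}P'_{j,f}=(y_f-kc_f/s_f)^+\le\sum_{k<j\le K}P_{j,f}\qquad(0\le k<K).$$
The numbers $\tau_k^{-1/2}$, $k\le K$, are positive and increasing. Summation by parts shows that $P'$ has no larger delay than $P$.

Next, use $\bar D_{\rm W}x^2=\max_{\theta\ge0}(\theta x-\theta^2/(4\bar D_{\rm W}))$ for $x\ge0$. Exchange the minimum and maximum by the minimax theorem, and dualize the cache constraint with a multiplier $\xi$. For each file it remains to minimize $q_f\sum_kv_kP_{k,f}+\xi c_f$.

Since $v_1\le\dots\le v_K$, we may assume $P_{1,f}\ge\dots\ge P_{K,f}$ and $c_f=s_fP_{1,f}$. These vectors form a simplex on which the objective is linear. Each vertex either uses only the server, or spreads the file equally over the first $k$ SBSs. Evaluating at the vertices gives (13).

Finally, at a minimizer, $\partial\bar D/\partial P_{k,f}=q_fv_k(\theta^*)$. First-order optimality forces each file to fill its sources in order of increasing price. This is the rule (14). ∎

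Replacing $\theta^*$ by its upper bound $2\bar D_{\rm W}/\sqrt{\tau_K}$ in (14), with $k=K$, recovers the sufficient condition of [1, Proposition 2].

### 5.3 Link-Dependent Costs

Objective (2) treats all links of the same rank alike. A location-dependent code might exploit their differences, by being most useful to users whose SBSs happen to be distant. The next theorem rules out any such gain for a broad class of costs.

**Theorem 2.** Let the network be Poisson with independent shadowing. Suppose that $w$ is locally absolutely continuous and that $\psi(a)=aw'(a)$ is log-concave on $(0,\infty)$, possibly vanishing outside an interval. Then the infimum of $\bar D[w]$ over all schemes with stochastic information is
$$w(0)+\min_{c\in\mathcal C}\sum_fq_f\sum_{k\ge0}\omega_k\Big(1-\frac{kc_f}{s_f}\Big)^+, \tag{15}$$
and an identical placement attains it as $L\to\infty$.

*Proof.* Achievability is (5). For the converse we may assume that $w$ is not constant. For $k\ge1$, define the probability density
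$$p_k(a)=\frac{e^{-a}a^kw'(a)}{k!\,\omega_k}\ \propto\ \psi(a)\,a^{k-1}e^{-a}.$$
The main claim is that, for every $U$ and $k\ge2$,
$$\int_0^\infty u_k\,p_k\le\int_0^\infty u_{k-1}\,p_{k-1}. \tag{16}$$
Write $n=k-1$.

**(1) A differential inequality.** Conditioning on the largest of $k$ independent uniform levels gives $a^kh_k(a)=\int_0^akt^{k-1}b_k(t)\,dt$. So $u_k$ is locally absolutely continuous, and $au_k'=b_k-h_k$ almost everywhere. In particular $|au_k'|\le C$. Lemma 3 yields
$$a\,u_k'(a)\le h_n(a)+u_k(a)-h_k(a)=n\,\big(u_n(a)-u_k(a)\big). \tag{17}$$

**(2) Comparison of the densities.** Let $\bar a$ be the mean of $p_n$, so that $p_k(a)=ap_n(a)/\bar a$. Put
$$Q(a)=\int_0^a(p_n-p_k)=\int_0^a(1-t/\bar a)\,p_n(t)\,dt.$$
The integrand changes sign once and has total integral zero. Hence $Q\ge0$ and $Q(0)=Q(\infty)=0$. We show that
$$nQ(a)\le a\,p_n(a). \tag{18}$$
Set $\gamma(t)=t^ne^{-nt/\bar a}$ and $\chi(t)=tp_n(t)/\gamma(t)$. Then
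$$nQ(a)=\int_0^a\gamma'\chi=-\int_a^\infty\gamma'\chi.$$
The function $\chi$ is a constant times $\psi$ times an exponential, so it is log-concave. It is therefore nondecreasing on $(0,a]$ or nonincreasing on $[a,\infty)$. Use the first integral in the first case and the second integral otherwise.

On the chosen range, for $0<s<\chi(a)$, the set $\{\chi>s\}$ is an interval with endpoints $a$ and some $t_s\in[0,\infty]$. In both cases Fubini's theorem gives
$$nQ(a)=\int_0^{\chi(a)}\big(\gamma(a)-\gamma(t_s)\big)\,ds\le\gamma(a)\chi(a)=a\,p_n(a).$$

**(3) Proof of (16).** By (18), $Qu_k'$ is integrable. Integrate by parts, and then use (17), (9) and (18):
$$\int u_k(p_k-p_n)=\int Q\,u_k'\le\int\frac{nQ}{a}\,(u_n-u_k)\le\int p_n\,(u_n-u_k).$$
This rearranges to (16).

**(4) Conclusion.** Let $S^k$ be obtained by drawing $a$ from $p_k$ and then sampling $S(a)$ conditionally on $N(a)=k$. By (16), Lemma 2 applies with $n_k=k$. It gives $c\in\mathcal C$ with $\mathbb E\,I(W_f;X_{S^k})\le\min(kc_f,s_f)$. Splitting the integral in (4) according to the value of $N(a)$ gives
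$$\int\Big(1-\frac{J_f}{s_f}\Big)dw=\omega_0+\sum_{k\ge1}\omega_k\Big(1-\frac{\mathbb E\,I(W_f;X_{S^k})}{s_f}\Big)\ge\sum_{k\ge0}\omega_k\Big(1-\frac{kc_f}{s_f}\Big)^+.\qquad∎$$

**Proposition 2.** Theorem 2 applies to the following costs, with or without a cap at a constant server cost:

- (a) $w(a)=a^\beta$ for any $\beta>0$;
- (b) $w(a)=1/\ln(1+\zeta a^{-\alpha/2})$ for $\zeta>0$ and $0<\alpha\le6$.

Cost (b) is the Shannon transmission time when interference is treated as constant noise.

*Proof.* A cap multiplies $\psi$ by the indicator of an interval, which preserves log-concavity. In (a), $\psi=\beta a^\beta$ is log-concave.

In (b), put $\ell=\ln(1+\zeta a^{-\alpha/2})$. Then $a\ell'=-\frac\alpha2(1-e^{-\ell})$ and $\psi=\frac\alpha2(1-e^{-\ell})/\ell^2$. With $\epsilon(\ell)=2(1-e^{-\ell})/\ell-e^{-\ell}>0$, differentiation gives
$$(\ln\psi)'=\frac{\alpha\,\epsilon(\ell)}{2a},\qquad(\ln\psi)''=-\frac{\alpha}{2a^2}\Big[\epsilon(\ell)+\frac\alpha2(1-e^{-\ell})\,\epsilon'(\ell)\Big].$$
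The coefficient of $\epsilon'$ in the bracket lies in $[0,3]$, so it suffices to show $\epsilon+3\epsilon'\ge0$. Indeed,
$$e^\ell(\epsilon+3\epsilon')=2+2\int_0^1(3s-2)e^{\ell s}\,ds=2+2\sum_{j\ge0}\frac{(j-1)\,\ell^j}{(j+2)!}\ge1.\qquad∎$$

## 6 Content Placement with Complete Information

Encoders may now depend on the entire deployment, so we view the network from a typical SBS. We use the refined Campbell theorem [18]. For a stationary marked point process $\tilde\Phi$ of intensity $\rho$ and any measurable $\phi\ge0$,
$$\mathbb E\sum_{x\in\Phi}\phi(x,\tilde\Phi-x)=\rho\int_{\mathbb R^2}\mathbb E^0\phi(x,\tilde\Phi)\,dx. \tag{19}$$
Here $\mathbb E^0$ is the Palm expectation, under which there is an SBS $o$ at the origin. If $\Phi$ is Poisson, then under $\mathbb E^0$ the other locations are again Poisson with intensity $\rho$ (Slivnyak's theorem [18]).

### 6.1 The Value of Knowing a Poisson Topology

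**Theorem 3.** Let the network be Poisson and the clusters distance-based. For every scheme with complete information and every real $m\ge0$,
$$\sum_fs_f\max_{1\le k\le K}\frac{(1-T_{k,f})^+}{k+m}\le C\,(m+1)\sum_{k=1}^K\frac1{(k+m)^2}. \tag{20}$$
In particular:

- (a) With $\kappa_K=\sum_{k\le K}k^{-2}<\pi^2/6$,
$$\mathcal R_{\rm sto}(C)\subseteq\mathcal R_{\rm com}(C)\subseteq\mathcal R_{\rm sto}(\kappa_KC),$$
and the delay (2) of every scheme is at least $\bar D^*(\kappa_KC)$.
- (b) If $m\ge\sqrt{K/2}$, then for every scheme there is $c\in\mathcal C$ with
$$T_{k,f}\ge1-(k+m)c_f/s_f\qquad\text{for all }f\text{ and }1\le k\le K. \tag{21}$$

*Proof.* Take $r_x=1$ and $\pi\rho=1$.

**(1) Users on a ray.** Under $\mathbb E^0$, choose an independent uniform unit vector $e$, and put a user at $\sqrt a\,e$. The SBSs nearer to this user than $o$ are those in the open disc with center $\sqrt a\,e$ and radius $\sqrt a$. These discs are nested as $a$ grows, and the disc with parameter $a$ contains $a$ SBSs on average. Hence SBSs enter them at the times $\Lambda_1<\Lambda_2<\cdots$ of a unit-rate Poisson process.

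Put $\Lambda_0=0$, and let $Z_j$ be the set of the first $j$ SBSs to enter. For $\Lambda_{j-1}<a<\Lambda_j$, the SBS $o$ has rank $j$ and is preceded by $Z_{j-1}$. In polar coordinates, $\rho\,dx=da\,d\vartheta/2\pi$. The chain rule and (19) therefore give
$$\mathbb E\,g_U(S_k)=\mathbb E^0\sum_{j=1}^k(\Lambda_j-\Lambda_{j-1})\,g_U(o\mid Z_{j-1}). \tag{22}$$

**(2) Telescoping on each ray.** Choose $k_f\in\{1,\dots,K\}$ for each file, and relabel so that $k_1\le\dots\le k_F$. Define the random functions
$$\eta_f(k)=\frac1{\Lambda_k}\sum_{j=1}^k(\Lambda_j-\Lambda_{j-1})\,g_{[f]}(o\mid Z_{j-1}).$$
They take values in $[0,C]$ and are nonincreasing in $f$. They are also nonincreasing in $k$, being running weighted averages of a nonincreasing sequence. Thus the differences $\eta_{f-1}(k_f)-\eta_f(k_f)$ are nonnegative, and by (8) their sum is at most $C$ in every realization. By (7) and (22),
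$$\sum_f\frac{I_f(k_f)}{k_f+m}\le\mathbb E^0\sum_f\frac{\Lambda_{k_f}}{k_f+m}\big[\eta_{f-1}(k_f)-\eta_f(k_f)\big]\le C\,\mathbb E^0\max_{1\le k\le K}\frac{\Lambda_k}{k+m}. \tag{23}$$

**(3) The expected maximum.** Let $A_n(t)$ be the volume of
$$\{0<x_1<\dots<x_n:\ x_j\le t+j-1\text{ for all }j\}.$$
Conditioning on $x_1$ gives $A_n(t)=\int_0^tA_{n-1}(s+1)\,ds$, with $A_0=1$. Induction yields the known formula $A_n(t)=t(t+n)^{n-1}/n!$ (see [19]).

The vector $(\Lambda_1,\dots,\Lambda_k)$ has density $e^{-x_k}$ on increasing sequences. So the probability that $k$ is the first index with $\Lambda_k>(k+m)x$ is $A_{k-1}(m+1)\,x^{k-1}e^{-(k+m)x}$. Summing over $k\le K$ and integrating over $x>0$,
$$\mathbb E^0\max_{1\le k\le K}\frac{\Lambda_k}{k+m}=\sum_{k=1}^KA_{k-1}(m+1)\frac{(k-1)!}{(k+m)^k}=\sum_{k=1}^K\frac{m+1}{(k+m)^2}.$$
Together with (23) and (4), this proves (20).

**(4) Consequences.** For (a), set $m=0$ and use Theorem 1. The delay bound follows because the comparison in Proposition 1 uses only (12), which now holds with $\sum_fc_f\le\kappa_KC$.

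For (b), note that
$$\sum_{k=1}^K\frac{m+1}{(k+m)^2}\le\sum_{k=1}^K\frac{m+1}{(k+m)^2-\frac14}=\frac{(m+1)K}{(m+\frac12)(K+m+\frac12)}.$$
This is at most $1$ when $(m+\frac12)^2\ge K/2$. Take $c_f$ to be the $f$th term on the left of (20). ∎

For $K=2,4,7$, the factor $\kappa_K$ is $1.25$, about $1.424$ and about $1.512$. For integer $m$, part (b) says that an identical placement with the same cache size delivers from the $k+m$ nearest SBSs at least as much of each file as the given scheme delivers from the $k$ nearest. The shift is a vanishing fraction of a large cluster. Its order is optimal.

**Proposition 3.** In the setting of Theorem 3, for all large $K$ there are a two-file library and a scheme with complete information for which (21), with $c\in\mathcal C$ and $m\ge0$, forces $m\ge\sqrt K/60$. In particular, $\mathcal R_{\rm com}(C)\ne\mathcal R_{\rm sto}(C)$ for this library.

*Proof.* Take $C=1$, $s_1=s_2=K$ and $k=\lfloor K/25\rfloor$. Call an SBS *sparse* if at most $4k$ other SBSs lie within distance $2\sqrt k$ of it. Sparse SBSs store random parities of file 1, and the others store random parities of file 2. Let $G$ be the event that $o$ is sparse.

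By (6), as $L\to\infty$, the quantity $s_1(1-T_{k,1})$ tends to the expected number of sparse SBSs in $S_k$. By the argument for (22), this number is $\mathbb E^0[\Lambda_k\mathbf 1_G]$. File 2 is treated in the same way. Hence
$$\frac{s_1(1-T_{k,1})}k+\frac{s_2(1-T_{K,2})}K\ \longrightarrow\ 1+\mathbb E^0\Big[\Big(\frac{\Lambda_k}k-1\Big)\mathbf 1_G\Big]+\mathbb E^0\Big[\Big(\frac{\Lambda_K}K-1\Big)\mathbf 1_{G^c}\Big]. \tag{24}$$
The last term is at least $-\frac12\mathbb E^0|\Lambda_K/K-1|\ge-1/(2\sqrt K)\ge-0.1/\sqrt k$.

Let $N$ count the other SBSs within distance $2\sqrt k$ of $o$. Let $N'$ count those in the disc with center $\sqrt k\,e$ and radius $\sqrt k$. Then $N'$ and $N-N'$ are independent Poisson variables with means $k$ and $3k$. The usual inversion of a Poisson counting process gives $(\Lambda_k-k+N'-k)/\sqrt k\to0$ in probability. Therefore
$$\Big(\frac{\Lambda_k-k}{\sqrt k},\ \frac{N-4k}{2\sqrt k}\Big)$$
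converges in law to a standard normal pair with correlation $-1/2$. The first coordinate is bounded in $L^2$, so
$$\sqrt k\;\mathbb E^0\big[(\Lambda_k/k-1)\mathbf 1_G\big]\to\frac1{2\sqrt{2\pi}}>0.199.$$
For large $K$ and then large $L$, the left side of (24) thus exceeds $1+0.09/\sqrt k$. Under (21) it is at most $1+m/k$. So $m\ge0.09\sqrt k\ge\sqrt K/60$ for large $K$. ∎

### 6.2 Arbitrary Deployments

We finally let the designer choose the SBS locations as well. Stationary deployments include randomly shifted lattices and clustered processes.

**Theorem 4.** Consider any stationary deployment of intensity $\rho$, with independent shadowing, and any placement with complete information. There is $c\in\mathcal C$ with $J_f(a)\le ac_f$ for all $f$ and $a>0$. Consequently, for every cost $w$ as in Section 3.3,
$$\bar D[w]\ge w(0)+\min_{c\in\mathcal C}\sum_fq_f\int_0^\infty\Big(1-\frac{ac_f}{s_f}\Big)^+dw(a). \tag{25}$$
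For $w(a)=a^\beta$ with $\beta>0$, put
$$M=\sum_f(q_fs_f^\beta)^{\frac1{1+\beta}},\qquad k_f=\frac MC\Big(\frac{s_f}{q_f}\Big)^{\frac1{1+\beta}},\qquad D_0=\frac{M^{1+\beta}}{(1+\beta)\,C^\beta}.$$
Then the infimum over all stationary deployments of intensity $\rho$ and all schemes satisfies
$$D_0\le\inf\bar D[w]\le D_0\Big(1+\frac{1+\beta}{\min_fk_f}\Big)^{1+\beta}. \tag{26}$$
The upper bound is achieved by the identical placement $c_f=s_f/k_f$ on a Poisson network.

*Proof.* Fix $U$, and put $\Psi(a)=\mathbb E\,g_U(S(a))\le Ca$. We expand $\Psi(a)$ by the chain rule in two orders. Ties have probability zero in both. Indeed, the user positions at which two given SBSs tie form a set of area zero, and the process is stationary.

First order the SBSs by increasing level. Formula (19) gives $\Psi(a)=\int_0^a\Delta(t)\,dt$, where
$$\Delta(a)=\mathbb E^0g_U\big(o\mid\{x\ne o:\ |x+\sqrt aV|<\sqrt a\,r_x\}\big).$$
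Here $(Y,R,V)$ is as in (1) and is independent of the Palm configuration.

Next order $S(a)$ by decreasing depth $\sqrt a\,r_x-|x|$. Formula (19) now gives
$$\Psi(a)=a\,\mathbb E^0g_U\big(o\mid\{x\ne o:\ \sqrt a\,r_x-|x+\sqrt aY|>\sqrt a\,(R-|Y|)\}\big).$$
Since $|V-Y|=R-|Y|$, the triangle inequality shows that the second conditioning set is contained in the first. Hence $\Psi(a)\ge a\Delta(a)=a\Psi'(a)$ almost everywhere, so $\Psi(a)/a$ is nonincreasing. Lemma 2 with $n_a=a$ gives $J_f(a)\le ac_f$, and (4) gives (25).

For $w=a^\beta$, the integral in (25) equals $(s_f/c_f)^\beta/(1+\beta)$. By Hölder's inequality the minimum is $D_0$, attained at $c_f=s_f/k_f$.

On a Poisson network, this placement delivers file $f$ at a limiting mean cost per unit of $k_f^{-1}\int_0^{k_f}\mathbb E\,\Gamma_{\lceil t\rceil}^\beta\,dt$. The logarithm of $\mathbb E\,\Gamma_j^\beta$ is the integral of the digamma function over $[j,j+\beta]$. The digamma function is at most the logarithm, so $\mathbb E\,\Gamma_j^\beta\le(j+\beta)^\beta$. The cost per unit is therefore at most
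$$\frac1{k_f}\int_0^{k_f}(t+1+\beta)^\beta\,dt\le\frac{k_f^\beta}{1+\beta}\Big(1+\frac{1+\beta}{k_f}\Big)^{1+\beta}.$$
Averaging with the weights $q_f$ proves (26). ∎

The number $k_f$ is the number of SBSs over which file $f$ is spread. Suppose that all files have the same fixed size, that $C$ is fixed, and that popularity is Zipf with exponent at most $1+\beta$. Then $\min_fk_f\to\infty$ as $F\to\infty$. In this regime $D_0$ is the exact leading term, and no choice of deployment or code improves its constant.

## 7 Conclusions and Future Work

For Poisson networks with stochastic information, the tradeoff between caching diversity and spectrum efficiency is the single inequality (11). The placement family of [1], with divisible segments, attains all of it. That family is also exactly optimal for the link-dependent costs of Theorem 2. With distance-based clusters, complete topology information can help, but by less than a factor $\pi^2/6$ in cache size. Its worst-case value in additional cluster members has order exactly $\sqrt K$.

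We have not determined $\mathcal R_{\rm com}(C)$ exactly, and we do not claim that $\kappa_K$ is the best factor. We also do not know whether coding across files improves on the best topology-aware placement of separately coded files in a Poisson network. Unequal cache sizes, spatially varying demand and multicast delivery lie outside the model.

## References

[1] S. Zhang, P. He, K. Suto, P. Yang, L. Zhao and X. Shen, "Cooperative edge caching in user-centric clustered mobile networks," arXiv:1710.08582, 2017.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] S. Gitzenis, G. S. Paschos and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] V. R. Cadambe and S. Lyu, "CausalEC: A causally consistent data storage algorithm based on cross-object erasure coding," arXiv:2102.13310, 2021.

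[5] S. Acharya, P. V. Kumar and V. R. Cadambe, "On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems," arXiv:2405.06641, 2024.

[6] M. Pathegama and V. R. Cadambe, "Latency-optimal geo-distributed storage over structured networks," arXiv:2609.05229, 2026.

[7] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," arXiv:1409.7626, 2014.

[8] V. Bioglio, F. Gabry and I. Land, "Optimizing MDS codes for caching at the edge," arXiv:1508.05753, 2015.

[9] K. Avrachenkov, X. Bai and J. Goseling, "Optimization of caching devices with geometric constraints," arXiv:1602.03635, 2016.

[10] E. Altman, K. Avrachenkov and J. Goseling, "Coding for caches in the plane," arXiv:1309.0604, 2013.

[11] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

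[12] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[13] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[14] J. Jiang, N. Marukala and T. Liu, "Symmetrical multilevel diversity coding and subset entropy inequalities," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] A. R. Kay and B. S. Kay, "Monotonicity with volume of entropy and of mean entropy for translationally invariant systems as consequences of strong subadditivity," arXiv:math-ph/9812008, 1998.

[16] H. Casini and M. Huerta, "Renormalization group running of the entanglement entropy of a circle," *Phys. Rev. D*, vol. 85, 2012.

[17] M. Kneser, "Über den Rand von Parallelkörpern," *Math. Nachr.*, vol. 5, 1951.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

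[19] R. P. Stanley and J. Pitman, "A polytope related to empirical distributions, plane trees, parking functions, and the associahedron," *Discrete Comput. Geom.*, vol. 27, 2002.
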